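\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\title{Multiplicative Complexity of Additive Fast Fourier Transforms
  over Characteristic-2 Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sm}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\maketitle

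\begin{abstract}
  Additive fast Fourier transforms (FFTs) evaluate a polynomial of
  degree less than $n$ on an $n$-element $\GF(2)$-subspace of a field
  of characteristic two. Such a subspace is usually not closed under
  conjugation, so the savings of cyclotomic FFTs are not available,
  and the known fast algorithms use on the order of $n\log n$
  multiplications or more. In this paper, we show that, with
  precomputed constants, $O(n\log\log n)$ multiplications and
  $O(n\log n(\log\log n)^2)$ additions suffice for every subspace of
  every field of characteristic two. Over $\GF(2^m)$, a second
  algorithm with more additions uses $O(n\log m/\log\log n)$
  multiplications. With our lower bound, this shows that the
  multiplicative complexity is $\Theta(n)$ whenever $m$ is at most a
  fixed power of $\log n$. For Reed-Solomon codes with evaluation
  points in such a subspace, systematic encoding and the recovery of a
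  fixed erasure pattern take $O(n)$ multiplications whatever the size
  of the field, and this order is optimal in the worst case.
\end{abstract}

\section{Introduction}
Evaluating a polynomial at many points of a field of characteristic
two is the main step in encoding and decoding Reed-Solomon codes. A
multiplier in such a field is far more costly than an adder, and the
gap widens with the field. Hence the number of multiplications is
studied separately from the number of additions.

The cyclotomic FFTs (CFFTs) of Trifonov and Fedorenko \cite{TF} save
multiplications by treating conjugate points together. Wu and Yan
\cite{WY} proved that a CFFT of length $n=2^m-1$ over $\GF(2^m)$ needs
$O(n(\log n)^{\log_2(3/2)})$ multiplications, fewer than every other
algorithm in their comparison. (Computing the short convolutions by
the method of \cite{CC} lowers this to $O(n)$.) The saving requires a
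set of points that is closed under squaring.

The main competitors of CFFTs are the additive FFTs, which go back to
Wang and Zhu \cite{WZ} and Cantor \cite{Cantor}. Their points form a
$\GF(2)$-subspace, which may be much smaller than the field and need
not be closed under squaring. For an arbitrary subspace of size $n$,
von zur Gathen and Gerhard \cite{GG} use $O(n\log^2n)$ multiplications,
and Gao and Mateer \cite{GM} use $O(n\log n)$. Lin, Chung, and Han
(LCH) \cite{LCH} also reach $O(n\log n)$ additions by changing the
polynomial basis, and they apply this to Reed-Solomon codes. Later work
refines these algorithms \cite{Coxon,SBG}, but to our knowledge no
published additive FFT for general subspaces has lowered the order
$n\log n$ of the multiplication count. It is natural to ask whether
low multiplicative complexity really depends on conjugate points.

In this paper, we show that an additive group of points serves almost
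as well. We count operations in straight-line programs whose constants
are precomputed. Over any field of characteristic two, the additive FFT
and its inverse take $O(n\log\log n)$ multiplications and
$O(n\log n(\log\log n)^2)$ additions, in the monomial basis as well as
the LCH basis (Theorem~\ref{thm:general}). Over $\GF(2^m)$ they take
$O(n\log m/\log\log n)$ multiplications if $O(nm^2\log^2n)$ additions
are allowed (Theorem~\ref{thm:finite}). Systematic Reed-Solomon
encoding on a subspace takes $O(n)$ multiplications over any field of
characteristic two (Theorem~\ref{thm:rs}). Lower bounds of order $n$
(Theorem~\ref{thm:lower}) show that the second result is optimal for
$m\le(\log n)^{O(1)}$ and that the third is optimal in the worst case.
For the transform over arbitrary fields, a gap of $\log\log n$ remains.

These results start from one observation. If $\bT$ is an additive
transform of length $k$, then $\bT\otimes\bT^{-1}$ needs only $O(k^2)$
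multiplications, a constant number per coordinate
(Lemma~\ref{lem:swap}). Conjugating an operation by $\bT$ is therefore
cheap when many copies are processed together. This lets us move the
two halves of an FFT next to each other, where they share their
multiplications.

\section{Additive Fast Fourier Transforms}
\label{sec:review}
Throughout, $K$ is a field of characteristic two with more than two
elements, and $\lg x=\max(1,\log_2x)$. An algorithm is a straight-line
program made of additions and multiplications by constants of $K$. It
may depend on the evaluation points, and preparing its constants is not
counted. A \emph{binary} matrix has entries $0$ and $1$, so it needs
only additions. All implied constants are absolute unless stated
otherwise.

Let $V\subseteq K$ be a $\GF(2)$-subspace with ordered basis
$v_0,\dots,v_{d-1}$, and let $n=2^d$. We index the elements of $V$ by
their coordinates in this basis. The subspace polynomial
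$s_V(x)=\prod_{v\in V}(x+v)$ is \emph{additive}, that is, of the form
$\sum_ic_ix^{2^i}$, and $c_0\ne0$. Let $s_i$ be the subspace polynomial
of the span of $v_0,\dots,v_{i-1}$. The \emph{LCH basis} of the
polynomials of degree less than $n$ consists of the products
$\prod_{i<d}s_i(x)^{j_i}$ with $j_i\in\{0,1\}$. (The normalization used
in \cite{LCH} differs by a diagonal matrix.) We write $\bT_V$ and
$\bN_V$ for the $n\times n$ matrices that map the coefficients of a
polynomial, in the monomial basis and in the LCH basis respectively, to
its values on $V$.

A vector of length $2^{a+b}$ can be viewed as an array with one index
of $a$ bits and one of $b$ bits. We call these indices
\emph{registers}. Reordering coordinates is free, and we do it without
comment. In $\bX\otimes\bI$ the second register is \emph{idle}. A
program for $\bX\otimes\bI_2$ also computes $\bX$, so we may append one
idle bit at the price of doubling the length.

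We next recall the usual row-column decomposition (see, e.g.,
\cite{GM,Coxon,SBG}). Let $d=a+b$ and $V=A\oplus B$, where the first
$a$ basis vectors span $A$ and the others span $B$. Put
\[
  k=2^a,\qquad l=2^b,\qquad s=s_A,\qquad B'=s(B).
\]
The map $s$ is injective on $B$, and it carries the basis of $B$ to a
basis of $B'$. Every $f$ of degree less than $n$ has a unique
expansion
\begin{equation}
  \label{eq:G}
  f(x)=G(x,s(x)),\qquad \deg_xG(x,w)<k,\quad \deg_wG(x,w)<l,
\end{equation}
and $f(\alpha+\beta)=G(\alpha+\beta,s(\beta))$ for $\alpha\in A$ and
$\beta\in B$. Let $\bE$ be the block diagonal matrix whose block
$\beta$ maps the values on $A$ of a polynomial $F(x)$ of degree less
than $k$ to the values on $A$ of $F(x+\beta)$. Then $\bE^2=\bI$, and
$\bE$ maps the values of $G$ on $A\times B'$ to the values of $f$ on
$V$. Comparing roots shows that $s_{a+i}$ is the $i$-th subspace
polynomial of $B'$ composed with $s$. Therefore
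\begin{equation}
  \label{eq:N}
  \bN_V=\bE\,(\bN_A\otimes\bN_{B'}).
\end{equation}
The usual algorithms pay separately for the rows and for the columns,
which leads to $n\log n$ multiplications.

\section{Computational Complexities of Additive FFTs}
\label{sec:complexity}
We use two terms for families of matrices. A matrix whose larger
dimension is $N$ is \emph{flat} if it can be written as
\begin{equation}
  \label{eq:flat}
  \bB_h\bD_h\bB_{h-1}\cdots\bB_1\bD_1\bB_0,
\end{equation}
where $h=O(1)$, all dimensions are $O(N)$, each $\bD_i$ is diagonal,
and each $\bB_i$ is a binary matrix, possibly rectangular, that can be
applied with $O(N\lg N\lg\lg N)$ additions. A flat matrix thus needs
$O(N)$ multiplications. Sums and products of a bounded number of flat
matrices of comparable sizes are flat, and so are direct sums of any
number of flat matrices of one size.

A square matrix is \emph{simple} if it is a product of $O(1)$ factors,
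each of which is a flat involution, an invertible diagonal matrix, or a
permutation matrix. If $\bX$ is simple, then $\bX$ is flat, and
$\bX^{-1}$ and $\bX\otimes\bI$ are simple.

\subsection{Operations with Linear Multiplicative Complexity}
Our first lemma combines two known results. Multiplication in
$\GF(2^e)$ has a bilinear algorithm over $\GF(2)$ with $O(e)$ products
\cite{CC,Ballet}. Binary polynomials of length $N$ can be multiplied by
a bilinear algorithm with $O(N\lg N\lg\lg N)$ operations in total
\cite{Sch}.

\begin{lem}
  \label{lem:mult}
  Let $q\in K[y]$. Multiplication by a fixed element of $K[y]/(q)$,
  written in the monomial basis, is flat.
\end{lem}

\begin{proof}
  First consider two binary polynomials of length $N$. Let $e$ be the
  least positive even integer with $2^e-1\ge2\lceil2N/e\rceil$, so that
  $e2^e=O(N)$. Cut both polynomials into blocks of $e/2$ bits, and read
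  the blocks as elements of $\GF(2^e)$ in a polynomial basis. The
  cyclic convolution of length $2^e-1$ of the two sequences of blocks
  gives the product by overlapping and adding. We compute it by
  discrete Fourier transforms and $2^e-1$ products in $\GF(2^e)$.

  Each transform is a $\GF(2)$-linear map. By the chirp method
  \cite{Blue} and Kronecker substitution, it consists of $O(2^e)$
  linear maps on $O(e)$ bits and one product with a fixed binary
  polynomial of length $O(N)$. Hence it needs $O(N\lg N\lg\lg N)$
  additions. Each product in $\GF(2^e)$ needs $O(e)$ bilinear products
  and $O(e^2)$ additions. We obtain a bilinear algorithm over $\GF(2)$
  with $O(N)$ products and $O(N\lg N\lg\lg N)$ additions.

  A bilinear identity over $\GF(2)$ remains valid over $K$. Fixing one
  operand shows that multiplication by a fixed polynomial of $K[y]$ is
  flat. Reduction modulo $q$ takes two more products with fixed
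  polynomials and one subtraction \cite[Ch.~9]{MCA}.
\end{proof}

Let $R$ be either the ring $K^l$ with its standard basis, or the ring
$K[y]/(q)$ with its monomial basis, where $q$ has degree $l$ and splits
into linear factors over $K$. For $\mathbf p=(p_0,\dots,p_{a-1})\in
R^a$, consider the matrix
\[
  \bS_{\mathbf p}=\bigotimes_{i<a}\begin{pmatrix}1&p_i\\0&1\end{pmatrix}
\]
over $R$. As a $K$-linear map it acts on two registers, a target of $a$
bits and a control that indexes the basis of $R$. We call it a
\emph{controlled translation}. If $j=\sum_ij_i2^i$ in binary, then
$(x+p)^j=\prod_i(x^{2^i}+p^{2^i})^{j_i}$. So the choice $p_i=p^{2^i}$
gives the substitution $F(x)\mapsto F(x+p)$ on polynomials over $R$ of
degree less than $2^a$.

\begin{lem}
  \label{lem:trans}
  Every controlled translation is a flat involution.
\end{lem}

\begin{proof}
  We have $\bS_{\mathbf p}\bS_{\mathbf p'}=\bS_{\mathbf p+\mathbf p'}$,
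  so $\bS_{\mathbf p}^2=\bI$. The ring $R$ is a product of local rings
  with residue field $K$, and $|K|>2$. Hence every element of $R$ is a
  sum of two units, and it suffices to treat the case where all $p_i$
  are units. In that case we rescale as Shaw and Traub do \cite{ST}:
  \[
    \bS_{\mathbf p}=\Delta^{-1}\,\sm1101^{\otimes a}\,\Delta,
    \qquad \Delta=\bigotimes_{i<a}\sm100{p_i}.
  \]
  The middle factor is binary and needs $a/2$ additions per coordinate.
  Each of $\Delta$ and $\Delta^{-1}$ is a direct sum of $2^a$
  multiplications by fixed elements of $R$. These are diagonal if
  $R=K^l$, and flat by Lemma~\ref{lem:mult} otherwise.
\end{proof}

Three additions exchange two elements of a binary vector space. We now
carry out this exchange between two registers that are written in
different bases. (Pairing an operator with its inverse through a swap
is a familiar device for quantum cellular automata \cite{ANW}.) Let
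$\bP$ denote the permutation that swaps two registers of equal size.

\begin{lem}
  \label{lem:swap}
  For every subspace $A\subseteq K$, the matrix
  $\bT_A^{-1}\otimes\bT_A$ is simple.
\end{lem}

\begin{proof}
  Let $a=\dim A$. Let the first register hold $K[x]/(s_A)$ in the
  monomial basis, and let the second hold the functions on $A$. The map
  $\bT_A\otimes\bI$ identifies this space with the functions
  $\varphi(u,v)$ on $A\times A$.

  Let $\bS$ substitute $x+v$ for $x$ at each index $v$ of the second
  register. This is a controlled translation, and it sends
  $\varphi(u,v)$ to $\varphi(u+v,v)$.

  Next let $p_i\in K[x]/(s_A)$ be the polynomial whose value at each
  $u\in A$ is the $i$-th coordinate of $u$. With $\bW=\sm1011$, we have
  \[
    \bW\sm1{p_i}01\bW=\sm{1+p_i}{p_i}{p_i}{1+p_i}.
  \]
  This matrix is the identity where $p_i=0$, and it flips one bit where
  $p_i=1$. Let $\bS_{\mathbf p}$ have the first register as its control
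  and the second as its target, and put
  $\bS'=(\bI\otimes\bW^{\otimes a})\bS_{\mathbf p}(\bI\otimes\bW^{\otimes a})$.
  Since $\bW^2=\bI$, this is a flat involution, and it sends
  $\varphi(u,v)$ to $\varphi(u,u+v)$.

  The product $\bS\bS'\bS$ sends $\varphi(u,v)$ to $\varphi(v,u)$. Hence
  \[
    \bS\bS'\bS=(\bT_A^{-1}\otimes\bI)\,\bP\,(\bT_A\otimes\bI)
    =(\bT_A^{-1}\otimes\bT_A)\,\bP. \qedhere
  \]
\end{proof}

\begin{lem}
  \label{lem:conj}
  Let $A$ be a subspace of dimension $a$, and let $\bT$ be $\bT_A$ or
  $\bT_A^{-1}$. Let $\bX$ act on two registers, the first of $a$ bits,
  and put $\bX'=(\bT\otimes\bI)\bX(\bT^{-1}\otimes\bI)$. If
  $\bX\otimes\bI_{2^a}$ is flat, or simple, then so is
  $\bX'\otimes\bI_{2^a}$.
\end{lem}

\begin{proof}
  The factors on the third register cancel in
  \[
    (\bT\otimes\bI\otimes\bT^{-1})\,(\bX\otimes\bI)\,
    (\bT^{-1}\otimes\bI\otimes\bT)=\bX'\otimes\bI.
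  \]
  The two outer factors are simple by Lemma~\ref{lem:swap}.
\end{proof}

The additive power series $g(w)=\sum_ig_iw^{2^i}$ with $g_0\ne0$ form a
group under composition. We write $\bar g$ for the inverse of $g$ in
this group. For $l=2^b$, let $\bC_g$ be the matrix of
$F(w)\mapsto F(g(w))$ on $K[w]/(w^l)$, so that
$\bC_g^{-1}=\bC_{\bar g}$.

\begin{lem}
  \label{lem:comp}
  If $|K|\ge l$, then $\bC_g\otimes\bI_l$ is simple.
\end{lem}

\begin{proof}
  Let $h$ be any series in the group. The substitutions
  $x\mapsto x+h(y)$ and $y\mapsto y+\bar h(x)$ are automorphisms of the
  ring $K[x,y]/(x^l,y^l)$, and they are controlled translations.
  Applying the first, the second, and the first again gives
  \[
    F(x,y)\mapsto F(x+h(y),y)\mapsto F(h(y),y+\bar h(x))
    \mapsto F(h(y),\bar h(x)).
  \]
  Hence $\bC_h\otimes\bC_h^{-1}$ is simple.

  Choose $\lambda\in K$ with $\lambda\ne0$ and
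  $\lambda^{2^i}\ne\lambda$ for $0<i<b$. These conditions exclude fewer
  than $l$ elements. Put $\tilde g(w)=g(\lambda w/g_0)$, and consider
  Schr\"oder's equation
  \[
    h(\tilde g(w))\equiv\lambda h(w)\pmod{w^l},\qquad
    h(w)=w+\sum_{0<i<b}h_iw^{2^i}.
  \]
  The coefficient of $w^{2^i}$ expresses $(\lambda^{2^i}+\lambda)h_i$
  in terms of the earlier coefficients of $h$, so a solution exists.
  Then $\bC_{\tilde g}=\bC_h\bD\bC_h^{-1}$, where $\bD$ is the diagonal
  matrix of $w\mapsto\lambda w$. Also $\bC_g=\bD'\bC_{\tilde g}$, where
  $\bD'$ is the diagonal matrix of $w\mapsto g_0w/\lambda$. Therefore
  \[
    \bC_g\otimes\bI=(\bD'\otimes\bI)(\bC_h\otimes\bC_h^{-1})
    (\bD\otimes\bI)(\bC_h^{-1}\otimes\bC_h). \qedhere
  \]
\end{proof}

\subsection{Splitting the Transform}
We return to the notation of Sec.~\ref{sec:review}. By definition,
\begin{equation}
  \label{eq:E}
  \bE=(\bT_A\otimes\bI)\,\bU_0\,(\bT_A^{-1}\otimes\bI),
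\end{equation}
where $\bU_0$ is the controlled translation by $\beta\in B$. For the
monomial basis we must also find the expansion \eqref{eq:G}. We obtain
it from the first $l$ Taylor coefficients of $f$ at the points of $A$.
Let $A'=\{\alpha^l:\alpha\in A\}$, with the basis inherited from $A$.

\begin{lem}
  \label{lem:split}
  There are controlled translations $\bU_1,\bU_2,\bU_3$ such that
  \begin{equation}
    \label{eq:T}
    \bT_V=(\bT_A\otimes\bT_{B'})\,\bU_3\bU_2\,
    (\bT_A^{-1}\otimes\bC_{\bar s})\,\bU_1\,(\bT_{A'}\otimes\bI).
  \end{equation}
\end{lem}

\begin{proof}
  Arrange the coefficients of $f$ as those of
  $H(y,z)=\sum_{i<k,\,j<l}f_{il+j}y^iz^j$, so that $f(x)=H(x^l,x)$. We
  follow the factors of \eqref{eq:T} from right to left.

  The factor $\bT_{A'}\otimes\bI$ gives $H(\alpha^l,z)$ for each
  $\alpha\in A$. Let $\bU_1$ substitute $z+\alpha$ for $z$ at index
  $\alpha$. Since $(\alpha+z)^l=\alpha^l+z^l$, the result is
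  \[
    H(\alpha^l,\alpha+z)=f(\alpha+z)\bmod z^l .
  \]
  Since $s(\alpha+\bar s(w))=w$, the factor $\bC_{\bar s}$ turns this
  into $G(\alpha+\bar s(w),w)\bmod w^l$. Interpolation by $\bT_A^{-1}$
  then gives $G(x+\bar s(w),w)\bmod w^l$, whose degree in $x$ is less
  than $k$. Let $\bU_2$ translate $x$ by $\bar s\in K[w]/(w^l)$. The
  result is $G(x,w)\bmod w^l$, which is $G$ itself.

  Now read the second register as $K[w]/(s_{B'})$. Let $\bU_3$
  translate $x$ by the element $p$ of this ring with
  $p(s(\beta))=\beta$ for all $\beta\in B$. Finally,
  $\bT_A\otimes\bT_{B'}$ produces the values
  $G(\alpha+\beta,s(\beta))=f(\alpha+\beta)$.
\end{proof}

With an idle register available, two half-size transforms can be placed
side by side, and everything else becomes simple.

\begin{lem}
  \label{lem:kron}
  Suppose $a\ge b\ge1$. Then $\bE\otimes\bI_k$ is simple, and
  \begin{equation}
    \label{eq:kron}
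    \bT_V=(\bT_{A'}\otimes\bT_{B'})\,\bY'
  \end{equation}
  for a matrix $\bY'$ such that $\bY'\otimes\bI_k$ is simple.
\end{lem}

\begin{proof}
  The first claim follows from \eqref{eq:E} and Lemma~\ref{lem:conj}.
  For the second, put
  \[
    \bY=\bigl[(\bT_A\otimes\bI)\bU_3\bU_2(\bT_A^{-1}\otimes\bI)\bigr]
    \,(\bI\otimes\bC_{\bar s})\,\bU_1 .
  \]
  After we append an idle register of $a$ bits, the three factors are
  simple by Lemmas~\ref{lem:conj}, \ref{lem:comp}, and~\ref{lem:trans},
  respectively. Lemma~\ref{lem:comp} applies because $b\le a$ and
  $|K|\ge n\ge l$. Thus $\bY\otimes\bI_k$ is simple. By \eqref{eq:T},
  identity \eqref{eq:kron} holds with
  $\bY'=(\bT_{A'}^{-1}\otimes\bI)\bY(\bT_{A'}\otimes\bI)$, and
  Lemma~\ref{lem:conj} applies once more.
\end{proof}

\subsection{Complexities over Arbitrary Characteristic-2 Fields}
We say that an $N\times N$ matrix has $h$ \emph{layers} if it has the
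form \eqref{eq:flat} with all factors of size exactly $N\times N$. Here
$h$ need not be bounded, and additions are counted separately. Such a
matrix needs at most $hN$ multiplications.

Suppose that $\bX$ and $\bX'$ have $h$ and $h'$ layers. Pad the shorter
factorization with identities and take Kronecker products factor by
factor. This shows that $\bX\otimes\bX'$ has $\max(h,h')$ layers. The
numbers of additions per coordinate add up, because
$\bB\otimes\bB'=(\bB\otimes\bI)(\bI\otimes\bB')$. This is the nesting
of Winograd \cite{Win}. We insist on square factors, as in
\cite{OAI}, since otherwise the excess widths would multiply. The next
lemma makes the factors square by borrowing occupied storage, in the
manner of Ben-Or and Cleve \cite{BC}.

\begin{lem}
  \label{lem:layers}
  Let $\bX$ be a simple $N\times N$ matrix. There is a constant $c$,
  depending only on the implied constants in this hypothesis, such that
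  $\bX\otimes\bI_{2^c}$ has $O(1)$ layers with $O(\lg N\lg\lg N)$
  additions per coordinate.
\end{lem}

\begin{proof}
  It suffices to treat a flat involution, written as in
  \eqref{eq:flat}. Every diagonal matrix over $K$ is a sum of two
  invertible ones. So, after doubling the inner dimensions, we may
  assume that all $\bD_i$ are invertible. We have $2^c$ blocks of
  length $N$. Let $u$ and $v$ be two of them. For a large enough
  constant $c$, the other blocks contain disjoint vectors
  $w_1,\dots,w_h$ whose lengths are the sizes of $\bD_1,\dots,\bD_h$.

  Let $\Gamma$ be the following procedure. Set
  $w_1\leftarrow\bD_1w_1$, and then
  $w_i\leftarrow\bD_i(w_i+\bB_{i-1}w_{i-1})$ for $i=2,\dots,h$. Add
  $\bB_hw_h$ to $v$. Finally, undo the changes to the $w_i$ in reverse
  order. This procedure has $2h$ layers, and its only effect is to add
  a linear function of $w_1,\dots,w_h$ to $v$. The coefficient of $w_1$
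  in that function is $\bB_h\bD_h\cdots\bB_1\bD_1$. Hence the sequence
  \[
    \Gamma;\qquad w_1\leftarrow w_1+\bB_0u;\qquad
    \Gamma;\qquad w_1\leftarrow w_1+\bB_0u
  \]
  adds $\bX u$ to $v$ and changes nothing else.

  Since $\bX^2=\bI$, the three updates $v\leftarrow v+\bX u$,
  $u\leftarrow u+\bX v$, and $v\leftarrow v+\bX u$ send $(u,v)$ to
  $(\bX v,\bX u)$. We swap the two blocks, and treat the $2^{c-1}$
  pairs of blocks in turn. Each $\bB_i$ is used $O(1)$ times.
\end{proof}

\begin{lem}
  \label{lem:stable}
  Let $V$ have dimension $d$, and let $\bX$ be one of $\bT_V^{\pm1}$
  and $\bN_V^{\pm1}$. Then $\bX\otimes\bI_{2^d}$ has $O(\lg d)$ layers
  with $O(d\lg^2d)$ additions per coordinate.
\end{lem}

\begin{proof}
  Let $c\ge1$ be a constant given by Lemma~\ref{lem:layers} for the
  simple matrices of Lemma~\ref{lem:kron} and their inverses. If
  $d<2c$, Gaussian elimination writes $\bX$ as a product of a diagonal
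  matrix and $O(1)$ elementary row additions. Each row addition is a
  binary matrix conjugated by a diagonal one, so the claim holds.

  For $d\ge2c$, take $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor$,
  and divide the $d$ idle bits into registers of $a$ and $b$ bits. By
  \eqref{eq:kron}, up to the order of the registers,
  \[
    \bT_V\otimes\bI_{2^d}=
    \bigl[(\bT_{A'}\otimes\bI_k)\otimes(\bT_{B'}\otimes\bI_l)\bigr]\,
    \bigl[(\bY'\otimes\bI_k)\otimes\bI_l\bigr].
  \]
  Since $b\ge c$, the second bracket has $O(1)$ layers with $O(d\lg d)$
  additions per coordinate. The first bracket is a Kronecker product of
  two smaller instances of the lemma. Identity \eqref{eq:N} gives the
  same decomposition for $\bN_V$, and inverting both identities gives
  it for the inverses. So the number $L(d)$ of layers and the number
  $S(d)$ of additions per coordinate satisfy
  \[
    L(d)\le\max\{L(a),L(b)\}+O(1),\qquad
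    S(d)\le S(a)+S(b)+O(d\lg d).
  \]
  Hence $L(d)=O(\lg d)$ and $S(d)=O(d\lg^2d)$.
\end{proof}

\begin{thm}
  \label{thm:general}
  Let $K$ be a field of characteristic two, and let $V\subseteq K$ be a
  $\GF(2)$-subspace of size $n\ge4$. With precomputed constants, a
  polynomial of degree less than $n$, given in the monomial or the LCH
  basis, can be evaluated on any coset of $V$ with $O(n\lg\lg n)$
  multiplications and $O(n\lg n(\lg\lg n)^2)$ additions. The same
  bounds hold for interpolation.
\end{thm}

\begin{proof}
  Take $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor$, and append one
  idle bit. Use \eqref{eq:T} for $\bT_V$, and \eqref{eq:N} with
  \eqref{eq:E} for $\bN_V$. The factors $\bU_i$ are flat. The rest
  consists of $O(1)$ matrices that each act on one register and leave
  at least as many bits idle as that register has.
  Lemma~\ref{lem:comp} applies to $\bC_{\bar s}$, and
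  Lemma~\ref{lem:stable} applies to the others. The inverted identities
  give interpolation.

  For a coset $V+\gamma$, we also replace $f(x)$ by $f(x+\gamma)$. This
  is the flat involution $\bS_{\mathbf p}$ over $R=K$, with
  $p_i=\gamma^{2^i}$ in the monomial basis and $p_i=s_i(\gamma)$ in the
  LCH basis.
\end{proof}

\subsection{Multiplicative Complexities over $\GF(2^m)$}
In the last proof, the only factors that need more than $O(n)$
multiplications apply one matrix to about $\sqrt n$ vectors. Over a
finite field of moderate size, this is cheap for every matrix. The proof
removes unwanted variables by interpolation along a line, an idea that
Cook and Mertz \cite{CM} use to save space.

\begin{lem}
  \label{lem:mass}
  Let $K=\GF(2^m)$. Let $g$ and $h$ be positive integers with
  $h^g\ge m$ and $g+1<2^m$, and put $H=gh$. For every $k\times k$
  matrix $\bX$ over $K$ and every $r\ge H^H$, the matrix
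  $\bX\otimes\bI_r$ can be applied with $O(gkr)$ multiplications. If
  $\bX$ has a program with $\sigma\ge k$ operations, then
  $O(gr(m^2\sigma+H^2k))$ additions suffice at the same time.
\end{lem}

\begin{proof}
  By working in batches and padding the last one, we may assume
  $r=H^H$. Let $\theta$ be a primitive element, and write
  $\bX=\sum_{j<m}\theta^j\bX_j$ with binary $\bX_j$. Write
  $j=\sum_{u<g}j_uh^u$ in base $h$. Introduce $H$ variables $z_{u,i}$,
  where $u<g$ and $i<h$, and define
  \[
    \mathcal X(z)=\sum_{j<m}\bX_j\prod_{u<g}z_{u,j_u},\qquad
    c_{u,i}=\theta^{ih^u}.
  \]
  Then $\mathcal X(c)=\bX$. The polynomial $\mathcal X$ has binary
  coefficients, total degree at most $g$, and degree at most one in each
  variable.

  Regard the $H^H$ input vectors as the coefficients of a polynomial
  $F(z)$ of degree less than $H$ in each variable. For $\lambda\ne0$,
  let $U_\lambda$ be the substitution $z\mapsto c+\lambda z$. It
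  preserves the degree in each variable. It is the product of the
  scaling $z_{u,i}\mapsto c_{u,i}z_{u,i}$, the binary involution
  $z_{u,i}\mapsto z_{u,i}+1$, and the scaling
  $z_{u,i}\mapsto\lambda z_{u,i}/c_{u,i}$. So $U_\lambda$ and
  $U_\lambda^{-1}$ each need two multiplications and $O(H^2)$ additions
  per coordinate. We have
  \[
    U_\lambda\bigl(\mathcal X(z)\cdot U_\lambda^{-1}F\bigr)
    =\mathcal X(c+\lambda z)\,F(z).
  \]
  Multiplication by $\mathcal X(z)$ is a binary map, and its result has
  $k(H+1)^H<3kr$ coordinates. Hence the left side costs $O(kr)$
  multiplications.

  The right side is a polynomial of degree at most $g$ in $\lambda$,
  and its value at $\lambda=0$ is the required output $\bX F$. It is
  therefore a fixed linear combination of the values at $g+1$ distinct
  nonzero elements $\lambda$. This proves the first bound.

  To count additions, run the program for $\bX$ on a binary vector,
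  storing each field element as its $m$ coordinates in the basis
  $\theta^j$. This is a $\GF(2)$-linear program with $O(m^2\sigma)$
  additions that applies all the $\bX_j$. The same program applies them
  to vectors over $K$. So each multiplication by $\mathcal X(z)$ takes
  $O(rm^2\sigma)$ additions.
\end{proof}

\begin{thm}
  \label{thm:finite}
  If $K=\GF(2^m)$, then the transforms of Theorem~\ref{thm:general} can
  be computed, with precomputed constants, using $O(n\lg m/\lg\lg n)$
  multiplications and $O(nm^2\lg^2n)$ additions. In particular, $O(Cn)$
  multiplications suffice when $m\le(\lg n)^C$.
\end{thm}

\begin{proof}
  Note that $m\ge d=\lg n$. If $d$ is bounded or $\lg m>\lg^2d$, the
  claim follows from Theorem~\ref{thm:general}. Otherwise take
  $h=\lceil\sqrt d\,\rceil$ and $g=\lceil2\lg m/\lg d\rceil$. Then
  $h^g\ge m$ and $g\le2\lg d+1$. For large $d$ we have $g+1<2^m$ and
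  $H\lg H=O(\sqrt d\lg^2d)\le\lfloor d/2\rfloor$.

  Repeat the proof of Theorem~\ref{thm:general} with
  Lemma~\ref{lem:mass} in place of Lemma~\ref{lem:stable}. This is
  allowed because each half-size transform is applied to at least
  $2^{\lfloor d/2\rfloor}\ge H^H$ vectors. The number of multiplications
  is $O(gn)$. By Theorem~\ref{thm:general}, we may take
  $\sigma=O(kd\lg^2d)$ for a transform of length $k$. The number of
  additions is then $O(gn(m^2d\lg^2d+H^2))=O(nm^2d^2)$.
\end{proof}

\subsection{Complexities of Reed-Solomon Encoding}
A systematic encoder maps values to values, so the transforms enter only
through conjugations. In this case Lemma~\ref{lem:conj} gives a linear
bound over every field of characteristic two.

\begin{thm}
  \label{thm:rs}
  Let $K$ be a field of characteristic two, let $V\subseteq K$ be a
  $\GF(2)$-subspace of size $n\ge4$, and let $I$ be a fixed subset of a
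  coset $V+\gamma$. Given the values on $I$ of a polynomial of degree
  less than $|I|$, its values on all of $V+\gamma$ can be computed with
  $O(n)$ multiplications and $O(n\lg n\lg\lg n)$ additions. The
  constants are precomputed from $V$ and $I$.
\end{thm}

\begin{proof}
  Translation preserves degrees, so we may assume $\gamma=0$. We may
  also assume $d\ge3$. Let $\bJ_V=\bT_V\,\partial\,\bT_V^{-1}$, where
  $\partial$ is the binary matrix of the formal derivative. We first
  show that $\bJ_V\otimes\bI_2$ is flat.

  The derivative $s'$ of $s$ is a constant. Differentiating
  \eqref{eq:G} shows that $f'$ has the expansion $G_x+s'G_w$. Hence
  \begin{equation}
    \label{eq:J}
    \bJ_V=\bE\,(\bJ_A\otimes\bI+s'\,\bI\otimes\bJ_{B'})\,\bE .
  \end{equation}
  Write $V=A\oplus B_1\oplus B_2$, where the three dimensions differ by
  at most one, and put $B=B_1\oplus B_2$. Together with the appended
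  bit, each of the three registers is at least as large as any other.

  Translation by $\beta_1+\beta_2$ is the product of the translations
  by $\beta_1\in B_1$ and by $\beta_2\in B_2$. So \eqref{eq:E} gives
  $\bE=\bE_1\bE_2$, where $\bE_i$ is the conjugate by $\bT_A$ of a
  translation controlled by the register of $B_i$ alone. The remaining
  register is idle, so $\bE_i\otimes\bI_2$ is flat by
  Lemma~\ref{lem:conj}. The same lemma applies to $\bJ_A$. For
  $\bJ_{B'}$, apply \eqref{eq:J} again to $B'=s(B_1)\oplus s(B_2)$.
  Every matrix in the resulting expression is the conjugate of a flat
  matrix by a transform on one register, and the register of $A$ is
  idle. Lemma~\ref{lem:conj} applies to each of them. Thus
  $\bJ_V\otimes\bI_2$ is flat.

  We finish as in the erasure decoder of \cite{LCH}. Let
  $\Lambda(x)=\prod_{v\in V\setminus I}(x+v)$, and let $f$ be the
  unknown polynomial. Then $f\Lambda$ has degree less than $n$. Its
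  values are $f(v)\Lambda(v)$ on $I$ and zero elsewhere on $V$. Applying
  $\bJ_V$ gives $(f\Lambda)'(v)=f(v)\Lambda'(v)$ for
  $v\in V\setminus I$, where $\Lambda'(v)$ is a nonzero constant. The
  two scalings take $n$ multiplications in all.
\end{proof}

Taking $I$ to be the information set gives a systematic encoder for any
Reed-Solomon code whose evaluation points lie in $V+\gamma$. Taking $I$
to be the set of surviving positions gives an erasure decoder for that
pattern.

\subsection{Lower Bounds}
\begin{thm}
  \label{thm:lower}
  Let $V\subseteq K$ be any subspace of size $n\ge4$. If $I$ is a coset
  of a hyperplane of $V$, the map of Theorem~\ref{thm:rs} needs at least
  $n/4$ multiplications. Each transform of Theorem~\ref{thm:general}
  needs at least $n/8$ multiplications. Both bounds hold for any number
  of additions.
\end{thm}

\begin{proof}
  Let $\bX^{(2)}$ be the entrywise square of $\bX$, and put
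  $\rho(\bX)=\rank(\bX+\bX^{(2)})$. Entrywise squaring respects matrix
  sums and products. It follows that
  $\rho(\bX\bY)\le\rho(\bX)+\rho(\bY)$ and $\rho(\bX^{-1})=\rho(\bX)$.
  Also, $\rho$ does not increase on passing to a submatrix.

  In a program with $t$ multiplications, each output is a sum of inputs
  and of results of multiplications. So $\bX=\bB_0+\bB_1\bY$, where
  $\bB_0$ and $\bB_1$ are binary and $\bY$ has $t$ rows. Then
  $\bX+\bX^{(2)}=\bB_1(\bY+\bY^{(2)})$, and hence $t\ge\rho(\bX)$.

  Let $V=W\cup(W+\beta)$, where $W$ is a hyperplane. Let $\bX$ map the
  values on $W$ of a polynomial of degree less than $n/2$ to its values
  on $W+\beta$. By translation invariance, $\bX$ has entries
  $\kappa(u+v)$ for $u,v\in W$, where
  $f(\beta)=\sum_{v\in W}\kappa(v)f(v)$. The same matrix serves for
  every translate of $W$. Let $w_i$ be a basis of $W$, with coordinate
  functions $\phi_i$, and put $\mu_i=\sum_v\kappa(v)\phi_i(v)$. Taking
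  $f(x)=x$ gives $\beta=\sum_i\mu_iw_i$. Since $\beta\notin W$, some
  $\mu_i$ lies outside $\GF(2)$.

  Fix this $i$, and put $\bY=\bX+\bX^{(2)}$ and
  $\bD=\operatorname{diag}(\phi_i(v))$. The matrix $\bY\bD+\bD\bY$ has
  entries $\psi(u+v)$, where $\psi=(\kappa+\kappa^2)\phi_i$. In
  characteristic two its square is
  \[
    \Bigl(\sum_{v\in W}\psi(v)\Bigr)^2\bI=(\mu_i+\mu_i^2)^2\,\bI\ne0 .
  \]
  So it has rank $n/2$, and $\rho(\bX)=\rank\bY\ge n/4$.

  Finally, let $W$ be spanned by $v_0,\dots,v_{d-2}$. In either
  polynomial basis, the first $n/2$ elements span the polynomials of
  degree less than $n/2$. The corresponding columns of the transform
  consist of an invertible block $\mathbf M$ and the block
  $\bX\mathbf M$. Since
  $n/4\le\rho(\bX)\le\rho(\bX\mathbf M)+\rho(\mathbf M)$, the transform
  and its inverse have $\rho\ge n/8$.
\end{proof}

\subsection{Discussions}
\begin{table}[htb]
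  \centering
  \caption{Upper bounds for evaluation at $n$ points of $\GF(2^m)$. All
    rows but the first apply to arbitrary subspaces.}
  \label{tab:cmp}
  \small
  \begin{tabular}{|c|c|c|c|}
    \hline
    Algorithm & Input & Multiplications & Additions\\
    \hline
    CFFT \cite{WY}, $n=2^m-1$ & monomial &
    $O(n(\lg n)^{\log_2(3/2)})$ & $O(n^2/(\lg n)^{\log_2(8/3)})$\\
    \hline
    von zur Gathen--Gerhard \cite{GG} & monomial &
    $O(n\lg^2n)$ & $O(n\lg^2n)$\\
    Gao--Mateer \cite{GM} & monomial & $O(n\lg n)$ & $O(n\lg^2n)$\\
    Lin--Chung--Han \cite{LCH} & LCH or values &
    $O(n\lg n)$ & $O(n\lg n)$\\
    \hline
    Theorem~\ref{thm:general} & monomial or LCH &
    $O(n\lg\lg n)$ & $O(n\lg n(\lg\lg n)^2)$\\
    Theorem~\ref{thm:finite} & monomial or LCH &
    $O(n\lg m/\lg\lg n)$ & $O(nm^2\lg^2n)$\\
    Theorem~\ref{thm:rs} & values & $O(n)$ & $O(n\lg n\lg\lg n)$\\
    \hline
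  \end{tabular}
\end{table}

Tab.~\ref{tab:cmp} compares our bounds with earlier ones. Two other
kinds of results are relevant. If additions are unrestricted, the baby
steps and giant steps of \cite{PS} apply any $n\times n$ matrix over
$\GF(2^m)$ with $O(n\sqrt m)$ multiplications. Since $m\ge\lg n$, both
of our bounds for the transform are asymptotically smaller. Recent
preprints also go below $n\log n$ in the total number of operations,
for the complex Fourier transform \cite{OAI} and for Kronecker powers
of a fixed matrix, where $n(\log n)^{1/2+o(1)}$ operations suffice (see
\cite{Tomar} and the references there). Those results concern other
matrices, and we do not use them.

Wu and Yan \cite{WY} define the total complexity by charging $2m-1$
additions for one multiplication. In this measure, the additive FFTs of
\cite{GM,LCH} cost $O(mn\lg n)$. Theorem~\ref{thm:general} lowers this
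to $O(mn\lg\lg n+n\lg n(\lg\lg n)^2)$. By Theorem~\ref{thm:lower}, that
is within a factor $O((\lg\lg n)^2)$ of the optimum for every subspace
and every $m$.

We have not determined whether $O(n)$ multiplications suffice for the
transform itself over every field of characteristic two. By the proof
of Theorem~\ref{thm:general}, for the monomial basis it would be enough
to apply $\bT_A^{\pm1}\otimes\bI_k$ with $O(k^2)$ multiplications for
every subspace $A$ of size $k$. Lemma~\ref{lem:swap} achieves this
count for $\bT_A^{-1}\otimes\bT_A$.

\section{Structure of the Circuits}
A CFFT consists of one stage of multipliers between two addition
networks. Our algorithms have the same form with more stages. The
encoder of Theorem~\ref{thm:rs} has $O(1)$ stages, and the transform of
Theorem~\ref{thm:general} has $O(\lg\lg n)$ stages. Each stage contains
$O(n)$ constant multipliers that work in parallel. By comparison, the
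butterfly network of \cite{LCH} has $\lg n$ stages.

The addition networks in Theorem~\ref{thm:general} are highly
repetitive. Those produced by Lemma~\ref{lem:stable} are Kronecker
products of smaller binary matrices, so one module serves many rows of
the array. However, the constants hidden in Lemmas~\ref{lem:mult}
and~\ref{lem:layers} are large. Our results are asymptotic, and we do
not claim an improvement at the code lengths in use today.

\end{document}
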